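# False-Name-Proof Auctions That Learn Near-Optimal Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns prices from bids can be misled by a bidder who submits several of them. Defenses based on differential privacy assume a bound on the number of bids per bidder, which an anonymous market cannot enforce. We remove this bound for single-round sealed-bid auctions in which bidders are risk-neutral and every winning bid must be paid. Our auctions are exactly *false-name-proof*: whatever the others bid, one truthful bid gives at least the expected utility of any number of pseudonymous bids.

For identical items and unit-demand bidders with arbitrary values, we obtain a $1-\alpha$ fraction of the revenue of the best single price that sells at least $k=O(\alpha^{-2}\log(2/\alpha))$ items. This threshold is optimal up to the logarithm, even for auctions that are merely truthful. As a consequence we get what is, to our knowledge, the first false-name-proof auction with a constant competitive ratio for revenue.

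For values in $[0,1]$, we also give a false-name-proof form of the exponential mechanism. With $J$ identical items and $n$ verifiable populations of unit-demand bidders, it comes within $O(\sqrt{nJ\log 2J})$ of the best population-specific prices. It extends, with weaker rates, to two multi-item markets.

## 1 Introduction

A bidder who controls several bids can use some of them to lower the price that a learning seller offers to another. Abernethy et al. [1] address this problem with differential privacy. Each bid has little effect on what the seller learns, so a bidder who appears a bounded number of times has little to gain.

The seller cannot check such a bound. If she could recognize the bids of one bidder, she could simply ignore them when pricing that bidder. When accounts are free, a bidder can submit as many bids as she likes, and the guarantee from privacy becomes empty.

Ordinary truthfulness is no protection either. Suppose each bid is offered the price that maximizes revenue from the other bids. A bidder with value $1$ faces $100$ bids of $1$ and $9899$ bids of $0.01$, so her price is $1$. By adding two fake bids of $0.01$, she gets the item for at most $0.03$ in total.

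We ask whether a seller can learn a near-optimal price while making every such attack unprofitable. We show that she can. For identical items, she needs a market only slightly larger than truthfulness alone requires.

### 1.1 Our Results and Techniques

All results concern one sealed-bid round and risk-neutral bidders with private values. Winning bids cannot be withdrawn, and revenue is measured in expectation over the mechanism's coins.

- **Identical items, arbitrary values.** For unit-demand bidders, Algorithm 1 is false-name-proof and earns a $1-\alpha$ fraction of the best revenue from a single price with at least $k=O(\alpha^{-2}\log(2/\alpha))$ winners (Theorem 3). It uses no prior and no bound on the values or on the number of bidders. Mixing it with a Vickrey auction gives a constant competitive ratio against the standard benchmark of Goldberg et al. [8] (Corollary 3.1). The constant is large, and we have not optimized it.

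- **Bidder populations, values in $[0,1]$.** With $J$ identical items and $n$ verifiable populations of unit-demand bidders, Algorithm 2 is false-name-proof and loses at most $7\sqrt{nJ\ln 2J}$ against the best population-specific prices (Theorem 12). This benchmark dominates Myerson's revenue for independent values with strictly increasing virtual values.

- **Several goods, values in $[0,1]$.** Algorithm 2 also approaches the best envy-free item prices for unit-demand bidders with limited supply. With unlimited supply and arbitrary valuations, it approaches the best of any finite class of subadditive menus (Theorems 13 and 14). We make no efficiency claim for these two applications.

- **Limits.** The first two rates are optimal up to logarithmic factors, even among truthful auctions (Theorem 15). If winning bids can be withdrawn, no constant competitive ratio is possible (Theorem 16).

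Privacy limits the influence of every bid by the same amount. We instead limit the influence of a bid by *its own expected payment*. Both quantities add up over bids, so the number of pseudonyms drops out.

To arrange this, we draw the price essentially from the gradient of a convex estimate of the optimal revenue. By convexity, added bids raise the estimate by no more than they pay. It remains to show that a bidder's utility grows much more slowly than the estimate.

With unbounded values, infinitely many price scales compete, and a very low bid can affect decisions at every higher scale. We therefore build the estimate from the lowest price upward and sample from the highest price downward. The main step, Lemma 6, shows that the sensitivities of all these decisions form a geometric series.

### 1.2 Related Work

McSherry and Talwar [16] introduced the exponential mechanism and used it to price digital goods with approximate truthfulness. Nissim et al. [18] obtained exact truthfulness by adding a penalty for lying. Liu et al. [15], Abernethy et al. [1], and Huh and Kandasamy [12] use these ideas in repeated auctions, with bounded participation or discounting. They treat bidders with real demand in several rounds, which we do not. We treat unboundedly many fake bids, which they do not.

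Goldberg et al. [8] introduced competitive auctions, and Chen et al. [4] determined the optimal ratio for truthful ones. Balcan et al. [3] extended random sampling auctions to general classes of prices. Goldberg and Hartline [7] resist coalitions of bounded size with high probability. The closest work to ours is by Lavi et al. [14] and Yao [21]. They show that the gain from splitting bids in the monopolistic-price auction vanishes in large markets with i.i.d. values. Our guarantee is exact and holds on every profile.

Yokoo et al. [22] introduced false-name-proofness and showed that it is incompatible with efficiency in combinatorial auctions. Later work studies worst-case welfare [13], bid withdrawal [9], Bayesian relaxations [5], single-item characterizations [19], and clinching auctions [23].

We borrow several ideas. Wagman and Conitzer [24] bound the influence of a vote by an exogenous cost of casting it, whereas our auctions must create that cost themselves. Sampling from the gradient of a smoothed maximum is standard in online learning [2]. Our revenue analysis uses a consensus argument in the style of [6], and our multi-item results use the price-discount argument of [3]. Huang and Kannan [11] made the exponential mechanism exactly truthful for welfare, by a different method.

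## 2 Model and Preliminaries

A *report* consists of a name and a valuation. A *profile* $\mathbf b$ is a finite set of reports with distinct names, and $\mathbf b-j$ is the profile without report $j$. A mechanism maps every profile to a random feasible allocation and payments. A bidder who submits several reports receives the union of their bundles and pays the sum of their payments. Her utility is her value minus her payment.

**Definition 1** (False-name-proofness). *A mechanism is false-name-proof if the following holds for every profile $O$, valuation $v$, and finite set $C$ of reports whose names are not in $O$. Facing $O$, a bidder with valuation $v$ gets at least as much expected utility from reporting $v$ once, under any unused name, as from submitting $C$.*

This implies truthfulness in expectation. It is preserved when a coin independent of the bids chooses among mechanisms. In every realization, our mechanisms charge only winners, and they charge an amount between zero and the reported value.

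In Section 3 there are $J\le\infty$ identical items, and each bidder wants one. We discard bids of zero and rank the rest, breaking ties by name. Let $b_{(\ell)}$ be the $\ell$th highest bid, or zero if there is none.

**Definition 2** (Single-price benchmark). $\mathcal F_k(\mathbf b)=\max_{k\le \ell\le J}\ \ell\, b_{(\ell)}$.

An auction is *competitive* if it earns a constant fraction of $\mathcal F_2$ on every profile [8]. We write $x^+=\max\{x,0\}$.

## 3 A False-Name-Proof Competitive Auction (Algorithm 1)

Given $\alpha\in(0,1)$, set

$$\delta=\frac{\alpha}{12},\qquad q=1+\Big\lceil\log_2\frac1\delta\Big\rceil,\qquad \kappa=\Big\lceil\frac{100q}{\delta^2}\Big\rceil,\qquad \gamma=(1+2\delta)^2 .$$

**Theorem 3.** *For unit-demand bidders and any supply $J\ge2\kappa$, Algorithm 1 is false-name-proof. On every profile its expected revenue is at least $(1-\alpha)\mathcal F_{2\kappa}(\mathbf b)$.*

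**Corollary 3.1.** *For unit-demand bidders and any supply $J\geq 2$, there is a false-name-proof auction whose competitive ratio is bounded by an absolute constant.*

*Proof.* Take $\alpha=1/2$. With probability $1/2$ run Algorithm 1, or sell nothing if $J<2\kappa$. Otherwise sell one item by a Vickrey auction, which is false-name-proof because extra bids only raise its price. Since $\mathcal F_2\le\max\{\mathcal F_{2\kappa},2\kappa b_{(2)}\}$, the ratio is at most $4\kappa$. $\square$

We first describe the subroutine that draws a price. We then compare its behavior on similar inputs, and finally prove the two parts of Theorem 3.

### 3.1 Drawing a Price by Descent

The candidate prices are $p_g=\gamma^g$ for $g\in\mathbb Z$. We call $g$ a *level*. For $r,V\ge0$ and $s>0$, define a stopping probability and a smoothed maximum by

$$\sigma(r)=\frac12\Big(\min\Big\{1,\frac{(1-r)^+}{\delta}\Big\}\Big)^q,\qquad \varphi(V,s)=V+s\int_{V/s}^{\infty}\sigma(r)\,dr .$$

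The function $\sigma$ is nonincreasing and $\frac q{2\delta}$-Lipschitz. It equals $1/2$ on $[0,1-\delta]$ and $0$ on $[1,\infty)$.

**Lemma 4.** *The function $\varphi$ is nondecreasing in both arguments and homogeneous of degree one. If $V^0\le V$, $s^0\le s$ and $\sigma=\sigma(V/s)$, then*

$$\varphi(V,s)-\varphi(V^0,s^0)\le(1-\sigma)(V-V^0)+\sigma(s-s^0), \tag{1}$$

$$\max\Big\{V,\ \frac{V+(1-\delta)s}{2}\Big\}\le\varphi(V,s)\le(1-\sigma)V+\sigma s. \tag{2}$$

*Proof.* The function $r\mapsto r+\int_r^\infty\sigma$ is convex, and $\varphi$ is its perspective. So $\varphi$ is convex and homogeneous. Let $r=V/s$. Since $\int_r^\infty\sigma\le(1-r)^+\sigma(r)$, we have

$$\partial_V\varphi=1-\sigma(r),\qquad 0\le\partial_s\varphi=r\sigma(r)+\int_r^\infty\sigma\le\sigma(r).$$

The tangent plane at $(V,s)$ gives (1). The same bound on the integral gives the upper bound in (2). The lower bound holds because $\sigma\geq0$ everywhere and $\sigma=1/2$ on $[0,1-\delta]$. $\square$

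A *demand sequence with top $\tau$* is a bounded sequence of integers $d=(d_g)_{g\le\tau}$ that is nonincreasing in $g$ and satisfies $d_g\ge\kappa$. Given $d$, define

$$s_g=p_gd_g,\qquad V_g=\varphi(V_{g-1},s_g),\qquad r_g=\frac{V_{g-1}}{s_g},\qquad\sigma_g=\sigma(r_g).$$

Here $s_g$ is the revenue at price $p_g$, and $V_g$ estimates the best revenue at prices up to $p_g$.

Formally, we start the recursion from $0$ at level $-L$ and let $L\to\infty$. The iterates increase with $L$ and are at most $p_g\sup d$ by (2). So the limit exists, satisfies the recursion, and tends to $0$ as $g\to-\infty$. By homogeneity,

$$V_g=p_g\,\Phi(d_g,d_{g-1},d_{g-2},\dots) \tag{3}$$

for a single nondecreasing homogeneous function $\Phi$. In particular, $V_g/p_g$ is nonincreasing in $g$. Also, $\sigma_g$ depends only on the demands at levels at most $g$.

The *descent on $d$* starts at level $\tau$. At level $g$ it stops with probability $\sigma_g$, and otherwise moves to level $g-1$. Let $G$ be the level at which it stops, and write

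$$R_g=\Pr[G\le g]=\prod_{g<t\le\tau}(1-\sigma_t),\qquad \mu_g=\Pr[G=g]=R_g\sigma_g .$$

The first lemma says that the descent finds a good price.

**Lemma 5.** *The descent stops with probability one, and $\mathbb E[s_G]\ge(1-5\delta)\max_{g\le\tau}s_g$.*

*Proof.* Let $\lambda=\Phi(1,1,\dots)\le1$. At all sufficiently low levels $d_g$ is constant. There $r_g=\lambda/\gamma\le1-\delta$, so $\sigma_g=1/2$. Hence the descent stops.

By (2), $\lambda=\varphi(\lambda/\gamma,1)\ge(\lambda/\gamma+1-\delta)/2$. Since $1/\gamma\ge1-4\delta$, this gives $\lambda\ge(1-\delta)/(1+4\delta)\ge1-5\delta$. By (2) and (3), $V_\tau\ge V_g\ge\lambda s_g$ for every $g\leq\tau$. Unrolling the upper bound in (2) gives $\mathbb E[s_G]\ge V_\tau$. $\square$

The auction runs a descent for each report, using only the other reports. The random choices are shared by all reports.

> **Algorithm 1: Descent auction**
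>
> **Input:** bid profile $\mathbf b$, supply $J\geq 2\kappa$, accuracy $\alpha$.
>
> 1. Draw $K$ with $\Pr[K=\kappa+t]=\delta(1-\delta)^t$ for $t=0,1,\dots$. Independently draw $\theta$ uniformly from $(0,1]$.
> 2. For each report $i$, compute a reserve. If there are fewer than $K$ other bids, it is $0$. Otherwise:
>    - Let $\tau$ be the highest level whose price is at most the $K$th highest other bid.
>    - For $g\le\tau$, let $d_g=\min\{J-1,\ \#\{j\ne i:b_j\ge p_g\}\}$.
>    - The reserve is the smallest $p_g$ with $R_g\ge\theta$ in the descent on $d$.
> 3. Report $i$ wins if it is among the top $J$ bids and meets its reserve. It then pays the larger of its reserve and $b_{(J+1)}$.

Given $K$, each reserve is distributed as $p_G$ for the corresponding descent. Only levels between the smallest and largest bids require computation, since $\sigma_g=1/2$ below them.

### 3.2 Descents on Similar Demand Sequences

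Call a level *slow* if $r_g\ge1-2\delta$. At the other levels the stopping probability is already at its maximum. The quantity

$$y_g=\frac{p_g}{V_{g-1}}=\frac{1}{d_gr_g}$$

measures how sensitive the decision at level $g$ is to one more bid. There may be arbitrarily many slow levels, but their total sensitivity is small.

**Lemma 6.** *For every demand sequence, $\displaystyle\sum_{g\text{ slow}}y_g\le\frac{3}{4\delta\kappa}$.*

*Proof.* Since $V_g/p_g$ is nonincreasing, $y_{g+1}\ge y_g$ for every $g<\tau$. At a slow level, (2) gives

$$\frac{V_g}{V_{g-1}}\le1+\frac12\Big(\frac1{r_g}-1\Big)^+\le 1+\frac{\delta}{1-2\delta}\le1+2\delta .$$

So if $g<\tau$ is slow, then $y_{g+1}/y_g=\gamma V_{g-1}/V_g\ge1+2\delta$. Thus $y_g$ grows geometrically along the slow levels, and at each of them it is at most $1/(\kappa(1-2\delta))$. The sum is at most $\frac{1}{\kappa(1-2\delta)}\cdot\frac{1+2\delta}{2\delta}$. The claim follows because $\delta\le1/12$. $\square$

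We next show that a buyer's gain from additional demand is a small fraction of what that demand pays.

**Lemma 7.** *Let $d^0\le d$ be demand sequences with the same top $\tau$. Mark quantities for $d^0$ with a superscript $0$, and let*

$$E_g=\mathbb E\big[\,p_G(d_G-d^0_G)\ \big|\ G\le g\,\big]$$

*in the descent on $d$.*

*(a) If $g$ is slow for $d$, then $\sigma^0_g-\sigma_g\le\frac q{2\delta}\cdot\frac{E_{g-1}}{V_{g-1}}$. Otherwise $\sigma_g^0\le\sigma_g$.*

*(b) For every nonincreasing $1$-Lipschitz function $w$,*

$$\mathbb E[w(p_G)]-\mathbb E[w(p_{G^0})]\le E_\tau/100 .$$

*Proof.* (a) Unrolling (1) gives $V_g-V^0_g\le E_g$. If $g$ is not slow, then $\sigma_g=1/2\geq\sigma_g^0$.

Otherwise let $\rho=V^0_{g-1}/V_{g-1}\le1$. Since $s_g^0\le s_g$, we have $r^0_g\ge\rho r_g$. As $\sigma$ is constant on $[1,\infty)$,

$$\sigma_g^0-\sigma_g\le\frac q{2\delta}\big(\min\{r_g,1\}-\min\{\rho r_g,1\}\big)\le\frac q{2\delta}(1-\rho)\le\frac q{2\delta}\cdot\frac{E_{g-1}}{V_{g-1}} .$$

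(b) Let $U_g=\mathbb E[w(p_G)\mid G\le g]$, and define $U_g^0$ likewise. Then

$$U_g-U_g^0=(1-\sigma_g)(U_{g-1}-U^0_{g-1})+(\sigma_g^0-\sigma_g)\big(U^0_{g-1}-w(p_g)\big).$$

The last factor lies in $[0,p_g]$, and $|U_g-U_g^0|\le p_g\to0$ as $g\to-\infty$. Unrolling and using (a),

$$U_\tau-U^0_\tau\le\sum_gR_g\,p_g(\sigma_g^0-\sigma_g)^+\le\frac q{2\delta}\sum_{g\text{ slow}}y_gR_gE_{g-1}.$$

Since $\sigma_g\le1/2$, we have $R_gE_{g-1}\le2R_{g-1}E_{g-1}\le2E_\tau$. By Lemma 6, the right side is at most $qE_\tau/(\delta^2\kappa)\le E_\tau/100$. $\square$

Different reports see slightly different demands. Call two demand sequences $d,d'$ with the same top *neighbors* if $d\le d'\le d+1$ or $d-1\le d'\le d$.

**Lemma 8.** *For every demand sequence $d$ there are numbers $e_g\ge0$ such that every neighbor $d'$ satisfies $|\sigma_g'-\sigma_g|\le e_g$ for all $g$, and*

$$\sum_g e_g\le\frac14,\qquad\sum_gR_ge_g\le\frac\delta4 .$$

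*Proof.* Let $e_g=\frac{q}{\delta d_g}(22\sigma_g+\delta)$ if $|r_g-1|\le2\delta$, and let $e_g=0$ otherwise.

Fix $d'$ and $g$, and put $\nu=\min\{d_g,d'_g\}\ge\max\{\kappa,d_g/2\}$. At all levels up to $g$, the larger sequence is at most $1+1/\nu$ times the smaller. By (3), passing from the smaller sequence to the larger multiplies each of $V_{g-1}$ and $s_g$ by a factor in $[1,1+1/\nu]$. So $r_g$ and $r_g'$ are within a factor $1+1/\nu$ of each other.

Suppose $\sigma_g\ne\sigma_g'$. Then the smaller of $r_g,r'_g$ is below $1$ and the larger is above $1-\delta$. Hence $|r_g-r_g'|\le1/\nu\le\delta$ and $|r_g-1|\le2\delta$.

Let $z=\min\{1,(1-r_g)^+/\delta\}$, so that $\sigma_g=z^q/2$. Let $\zeta=1/(\delta\nu)\le1/(4q)$. The mean value theorem gives

$$|\sigma'_g-\sigma_g|\le\frac{q\zeta}{2}(z+\zeta)^{q-1}\le\frac q{\delta d_g}(z+\zeta)^{q-1}.$$

If $z\ge1/4$, then $(z+\zeta)^{q-1}\le(1+1/q)^{q-1}z^{q-1}\le 4\mathrm{e}\,z^q\le22\sigma_g$. If $z<1/4$, then $(z+\zeta)^{q-1}\le2^{1-q}\le\delta$. This proves $|\sigma_g'-\sigma_g|\le e_g$.

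Every level with $e_g>0$ is slow and has $1/d_g=r_gy_g\le\frac76y_g$. By Lemma 6, the sum of $1/d_g$ over these levels is at most $1/(\delta\kappa)$. Therefore $\sum_ge_g\le12q/(\delta^2\kappa)\le1/4$. Since $\sum_gR_g\sigma_g=1$, we also get $\sum_gR_ge_g\le23q/(\delta\kappa)\le\delta/4$. $\square$

### 3.3 Truthfulness Guarantees of Algorithm 1

Extra reports could help a bidder by giving her more chances to win, or by lowering her price. The shared quantile $\theta$ rules out the first possibility.

**Lemma 9.** *In every realization of Algorithm 1, if report $j$ wins, then every report $i$ ranked above $j$ wins.*

*Proof.* Report $i$ is among the top $J$, so we need only show that it meets its reserve. Fix $K$, and assume there are more than $K$ bids, since otherwise all reserves are zero.

Let $d$ and $d'$ be the demand sequences of $i$ and $j$. Let $t_j\le t_i$ be the highest levels with prices at most $b_j$ and $b_i$. If $t_i$ is at least the top of $d$, then $i$ always meets its reserve.

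Otherwise the two sequences have the same top, and it suffices to show $R_{t_i}\ge R'_{t_j}$. We have $d\le d'\le d+1$, with $d=d'$ outside $(t_j,t_i]$. Let $h=1-R'_{t_j}/R'_{t_i}$ be the probability that the descent on $d'$ stops in this interval, given that it reaches $t_i$.

Apply Lemma 7(a) to the pair $d\le d'$. For $g>t_i$ we have $E_{g-1}\le hp_g$. So Lemma 6 gives

$$\sum_{g>t_i}(\sigma_g-\sigma'_g)^+\le\frac{qh}{2\delta}\sum_{g\text{ slow for }d'}y'_g\le\frac h2 .$$

Since $(1-\sigma_g)/(1-\sigma'_g)\ge1-2(\sigma_g-\sigma_g')^+$, we conclude that $R_{t_i}\ge(1-h)R'_{t_i}=R'_{t_j}$. $\square$

Lemma 7 handles the second possibility, with one complication. A fake report sees the bidder's main report, so its descent may start far higher. We therefore charge her gain at cutoff $K$ to her fake reports' payments at cutoff $K+1$.

*Proof of Theorem 3 (false-name-proofness).* Fix a profile $O$, a value $v$, and a nonempty set $C$ of reports. Let $c$ be the $J$th highest bid in $O$, or zero if there is none, and put

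$$w(p)=(v-\max\{p,c\})^+ .$$

A single truthful report with reserve $p$ has utility $w(p)$.

Call the highest-ranked report in $C$ the *main* report, and call the rest *extra*. By Lemma 9, the bidder gets an item only if the main report wins. When it wins, it pays at least its reserve and at least $c$. So her utility from $C$ is at most $w$ of the main report's reserve, minus the payments of the extra reports.

Given $K=k$, let $\mathrm{Pay}(k)$ be the expected total payment of the extra reports. Let $\mathrm{Gain}(k)$ be the expectation of $w$ at the main report's reserve, minus the truthful expected utility. We claim that

$$\mathrm{Gain}(k)\le\mathrm{Pay}(k+1)/50. \tag{4}$$

Since $\Pr[K=k]\le2\Pr[K=k+1]$, averaging (4) over $k$ proves false-name-proofness.

If $O$ has fewer than $k$ bids, the truthful reserve is zero and $\mathrm{Gain}(k)\le0$. Otherwise let $d^0$, with top $\tau^0$, be the demand sequence of the truthful report at cutoff $k$. Let $d$, with top $\tau\ge\tau^0$, be that of the main report.

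*Step 1: bounding the gain.* If the descent on $d$ stops above $\tau^0$, then $w(p_G)\le w(p_{\tau^0})$, which is at most the truthful expected utility. If it reaches $\tau^0$, we apply Lemma 7(b) to the levels up to $\tau^0$. Hence

$$\mathrm{Gain}(k)\le\frac1{100}\sum_{g\le\tau^0}\mu_gp_g(d_g-d_g^0).$$

*Step 2: identifying the responsible reports.* Let $W$ be the set of extra reports among the top $J$ bids of $O\cup C$. Suppose $d_g>d_g^0$, and let $x$ be the number of reports in $C$ that bid at least $p_g$. Then exactly $d_g^0$ bids in $O$ are at least $p_g$, and $d_g=\min\{J,d_g^0+x\}-1$.

So $d_g+1$ of the top $J$ bids are at least $p_g$, and at least $d_g-d_g^0$ of those are extra reports. Therefore

$$\mathrm{Gain}(k)\le\frac1{100}\sum_{j\in W}\ \sum_{g\le\tau^0:\ p_g\le b_j}\mu_gp_g. \tag{5}$$

*Step 3: bounding their payments.* Fix $j\in W$, and let $d'$, with top $\tau'$, be its demand sequence at cutoff $k+1$. The bids seen by $j$ are those seen by the main report, with $b_j$ replaced by the main bid. Thus $\tau'\le\tau$. On the levels up to $\tau'$ we have $d\le d'\le d+1$, with equality wherever $p_g\le b_j$.

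Consider $g\le\tau^0$ with $p_g\le b_j$. The main bid and at least $k$ bids of $O$ are at least $p_g$, so $g\le\tau'$. The two sequences agree at and below $g$, so $\sigma'_g=\sigma_g$. Lemma 8, applied on the levels up to $\tau'$, gives

$$R_g'\ge\Big(1-2\sum_te_t\Big)\prod_{g<t\le\tau'}(1-\sigma_t)\ge\frac{R_g}2 .$$

So $j$ has reserve $p_g$ with probability at least $\mu_g/2$. In that event it wins and pays at least $p_g$. Summing over $g$ and $j$ and comparing with (5) proves (4). $\square$

### 3.4 Revenue Analysis for Algorithm 1

We compare each bidder's descent with a reference descent that uses all the bids.

*Proof of Theorem 3 (revenue).* We may assume there are at least $2\kappa$ bids. Fix an integer $\ell$ with $\kappa<\ell\le2\kappa$. Let $d$ be the demand sequence

$$d_g=\min\{J,\ \#\{j:b_j\ge p_g\}\},$$

whose top is the highest level with price at most $b_{(\ell)}$. Rounding the benchmark price down to a level shows that $\max_gs_g\ge\mathcal F_{2\kappa}/\gamma\ge(1-4\delta)\mathcal F_{2\kappa}$.

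Expected revenue depends only on the marginal distribution of each reserve. For the analysis we may therefore couple the descents as we wish. Draw independent uniform numbers $\xi_g\in[0,1]$, and let each descent stop at the first level where $\xi_g$ is at most its stopping probability.

Let $A$ be the event that $|\xi_g-\sigma_g|>e_g$ at every level visited by the descent on $d$. By Lemma 8, $\Pr[A]\ge1-2\sum_gR_ge_g\ge1-\delta/2$. On $A$, the descents on all neighbors of $d$ stop at the same level $G$ as the descent on $d$. By Lemma 5,

$$\mathbb E[s_G\mathbf 1_A]\ge\big(1-\tfrac{11}2\delta\big)(1-4\delta)\mathcal F_{2\kappa}.$$

The bidder of rank $i$ uses a neighbor of $d$ in two cases: when $i>\ell$ and $K=\ell$, and when $i<\ell$ and $K=\ell-1$. Among the top $J$ bidders other than the one of rank $\ell$, exactly $d_G-1$ bid at least $p_G$. Since $\Pr[K=\ell-1]\ge\Pr[K=\ell]$, these cases contribute at least

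$$\Pr[K=\ell]\cdot\mathbb E\big[p_G(d_G-1)\mathbf 1_A\big]\ge\Pr[K=\ell]\,\Big(1-\frac1\kappa\Big)\,\mathbb E[s_G\mathbf 1_A]$$

to the expected revenue.

Different values of $\ell$ use different pairs $(K,i)$, so the contributions add. Finally, $1/\kappa\le\delta/2$ and $\Pr[\kappa<K\le2\kappa]=1-\delta-(1-\delta)^{\kappa+1}\ge1-2\delta$. The expected revenue is therefore at least $(1-12\delta)\mathcal F_{2\kappa}=(1-\alpha)\mathcal F_{2\kappa}$. $\square$

## 4 False-Name-Proof Learning via the Exponential Mechanism (Algorithm 2)

Algorithm 1 relies on the fact that single prices are ordered. We now learn the best of a finite family of auctions that need not be ordered. Throughout this section, true and reported values lie in $[0,1]$, and the empty bundle has value zero.

A *candidate* is a deterministic mechanism together with a score $s(\mathbf b)\geq0$. It charges only *winners*, meaning reports with nonempty bundles. Each winner pays between zero and its reported value.

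**Definition 10** (Backed candidate). *A candidate is $f$-backed if the following hold for every $O$, $v$ and $C$ as in Definition 1. Let $u\in[0,1]$ be the utility of a single truthful report against $O$. Let $W$ be the set of winners in $C$ on the profile $O\cup C$.*

1. *For every nonempty $W'\subseteq W$, the value under $v$ of the union of the bundles of $W'$, minus the payments of $W'$, is at most $u-f(|W'|-1)$.*
2. *Adding one report to a profile increases the score by an amount in $[0,1]$.*
3. *For every $j\in W$, $\ s((O\cup C)-j)\le s(O)+|W|-1$.*

The first condition says that each additional winning name costs at least $f$. The third says that the score rises by at most one for each such name.

> **Algorithm 2: Exponential mechanism with shared cancellation**
>
> **Input:** profile $\mathbf b$, candidates $g=1,\dots,N$ with scores $s_g$, parameter $\epsilon\in(0,1/3]$.
>
> For any profile $\mathbf a$, let $\mu_{\mathbf a}(g)=e^{\epsilon s_g(\mathbf a)}/Z(\mathbf a)$, where $Z(\mathbf a)$ normalizes.
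>
> 1. Draw $g\sim\mu_{\mathbf b}$ and run candidate $g$ on $\mathbf b$.
> 2. Draw one $\theta$ uniformly from $[0,\mu_{\mathbf b}(g)]$.
> 3. Each winner $j$ keeps its bundle and payment if $\theta\le e^{-\epsilon}\mu_{\mathbf b-j}(g)$. Otherwise it receives and pays nothing.

The cancellation step removes the effect of a report on its own choice of candidate. Sharing $\theta$ prevents duplicates from buying independent chances.

**Theorem 11.** *If every candidate is $2\epsilon$-backed, Algorithm 2 is false-name-proof. If in addition every candidate's revenue is at least its score minus $c_0\ge 0$, then the expected revenue is at least*

$$(1-2\epsilon)\max_gs_g(\mathbf b)-\frac{\ln N}{\epsilon}-c_0 .$$

*Proof.* Write $x_j(g)=e^{-\epsilon}\mu_{\mathbf b-j}(g)$. Condition 2 gives

$$e^{-2\epsilon}\mu_{\mathbf b}(g)\le x_j(g)\le\mu_{\mathbf b}(g). \tag{6}$$

So $x_j(g)$ is exactly the probability that $g$ is drawn and $j$ passes the test in step 3. Let $u_g$ be the truthful utility against $O$ in candidate $g$. A single truthful report then has expected utility $\sum_ge^{-\epsilon}\mu_O(g)u_g$.

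Now let $\mathbf b=O\cup C$. Fix a candidate $g$ in which $C$ has $t+1\geq1$ winners. Let $\bar x$ and $\underline x$ be the largest and smallest values of $x_j(g)$ among these winners. Condition 2 gives $Z(\mathbf b-j)\ge Z(O)$, so Condition 3 yields

$$\bar x\le e^{-\epsilon}\mu_O(g)\,e^{\epsilon t}.$$

With probability $\underline x$, candidate $g$ is drawn and all these winners survive. By Condition 1, the utility is then at most $u_g-2\epsilon t$. With probability $\bar x-\underline x$, it is drawn and some but not all survive, giving utility at most $u_g$.

By (6), $\underline x\ge e^{-2\epsilon}\bar x\ge\bar x/2$. Since $u_g\in[0,1]$, candidate $g$ contributes at most

$$\bar xu_g-2\epsilon t\,\underline x\le\bar x(u_g-\epsilon t)\le\bar x\,u_g\,e^{-\epsilon t}\le e^{-\epsilon}\mu_O(g)u_g$$

to the expected utility. Candidates in which $C$ has no winners contribute zero. Summing over $g$ proves false-name-proofness.

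For the revenue, the entropy of $\mu_{\mathbf b}$ equals $\ln Z(\mathbf b)-\epsilon\,\mathbb E[s_g]$ and is at most $\ln N$. Hence $\mathbb E[s_g]\ge\max_gs_g-(\ln N)/\epsilon$. By (6), each payment is kept with probability at least $1-2\epsilon$. $\square$

### 4.1 Bidder Populations with Limited Supply

There are $J<\infty$ identical items and $n$ populations of unit-demand bidders. As in [1], the seller may treat populations differently. Each report carries a population tag, and membership is verifiable. A bidder may submit fake reports with any tag, but she cannot use an item won under another population's tag.

Let $b_{i,(\ell)}$ be the $\ell$th highest bid in population $i$. The best revenue from population-specific prices is

$$\mathcal F^{\mathrm{pop}}(\mathbf b)=\max_{\ell_1+\dots+\ell_n\le J}\ \sum_i\ell_i\,b_{i,(\ell_i)}.$$

Suppose values are independent, identically distributed within each population, and have strictly increasing virtual values. Myerson's auction [17] then serves a top segment of each population at a common price. So its revenue is at most $\mathcal F^{\mathrm{pop}}$ on every profile.

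**Theorem 12.** *For values in $[0,1]$ there is a false-name-proof auction with expected revenue at least $\mathcal F^{\mathrm{pop}}(\mathbf b)-7\sqrt{nJ\ln2J}$ on every profile. It uses a number of arithmetic operations polynomial in $n$, $J$ and the number of bids.*

*Proof.* Let $\epsilon=\sqrt{n\ln(2J)/J}$ and $f=2\epsilon$. If $\epsilon>1/3$, the bound is negative and we sell nothing.

A candidate specifies reserves $r_i\in\{f,2f,\dots\}\cap(0,1]$ and quotas $J_i$ with $\sum_iJ_i\le J$. In population $i$, each of the top $J_i$ bids wins if it meets $r_i$, and pays $\max\{r_i,b_{i,(J_i+1)}\}$. The score is

$$s(\mathbf b)=\sum_ir_i\min\big\{(J_i-1)^+,\ \#\{\text{bids of at least }r_i\text{ in population }i\}\big\},$$

which is at most the candidate's revenue.

Every winner pays at least $f$, and adding reports never lowers a price. This gives Condition 1. Condition 2 is immediate.

For Condition 3, suppose $O$ and $C$ contain $a_i$ and $c_i$ bids of at least $r_i$ in population $i$. Then $C$ has $w_i\ge\min\{J_i,a_i+c_i\}-a_i$ winners there. Let $\chi_i$ be $1$ if the winner $j$ is in population $i$, and $0$ otherwise. Adding $C-j$ to $O$ increases the truncated count of population $i$ by at most

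$$\big(\min\{J_i-1,\ a_i+c_i-\chi_i\}-a_i\big)^+\le w_i-\chi_i .$$

Summing over $i$ gives Condition 3.

Take the benchmark quantities as quotas. Round each benchmark price down to a multiple of $f$, using $f$ if the price is smaller than $f$. This candidate has score at least $\mathcal F^{\mathrm{pop}}-n-fJ$. Also $N\le((J+1)/f)^n\le(2J)^{2n}$. By Theorem 11, the loss is at most

$$2\epsilon J+n+fJ+\frac{2n\ln 2J}{\epsilon}=6\epsilon J+n\le7\epsilon J .$$

The score is a sum over populations. Dynamic programming over the populations and the total quota therefore computes each $Z$ and samples from $\mu_{\mathbf b}$, as for the sampler in [1]. $\square$

### 4.2 Markets with Several Goods

First consider $m$ goods with positive supplies totaling $J$, and restrict true and reported valuations to be unit-demand. Item prices and a feasible assignment are *envy-free* if every bidder receives a utility-maximizing option, possibly nothing [10]. Let $\mathrm{EF}(\mathbf b)$ be the largest envy-free revenue.

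**Theorem 13.** *For unit-demand values in $[0,1]$ and every $\beta\in(0,1/2]$, there is a false-name-proof auction with expected revenue at least $\mathrm{EF}(\mathbf b)-3\beta J-O(m\beta^{-2}\log(1/\beta))$.*

*Proof.* Let $f=\beta^2$ and $\epsilon=f/2$. A candidate is a vector $r$ of reserves in $\{f,2f,\dots\}\cap(0,1]$. It chooses the assignment maximizing total value minus reserves. Each winner pays the reserve plus the VCG payment for this objective. Ties are broken by infinitesimal generic perturbations that depend only on the name and the good.

The *reduced market* has one copy fewer of each good. The score is the sum of the reserves of the copies sold in the optimal assignment of the reduced market.

We use three standard facts about optimal assignments. The first two hold because the optimum changes along one alternating path. The third is due to Shapley [20].

- Adding a bidder keeps every sold copy sold and sells at most one more. It matches no previously unmatched bidder other than the newcomer.
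- Adding a copy keeps every matched bidder matched, and leaves at most one previously sold copy unsold.
- Adding a bidder does not decrease the marginal contribution of a copy to the optimal objective.

By the third fact, extra reports do not lower the price of any good. Since each winner pays at least $f$, Condition 1 holds. The first fact gives Condition 2.

The first fact also shows that adding $C-j$ to $O$ raises the score by at most the number of members of $C-j$ matched in the reduced market. In the full market, $j$ takes only one copy. The remaining reports are then assigned optimally to a supply that contains the reduced one. By the second fact, those members of $C-j$ are winners. This proves Condition 3. The second fact also shows that revenue is at least the score minus $m$.

Let $(p,x)$ be optimal envy-free prices and assignment, where we may assume $p\le1$. Round $(1-\beta)p$ up to a candidate $r$, adding at most $f$ to each coordinate. Let $x'$ be the optimal assignment of the reduced market under $r$. Let $y$ and $y'$ count the copies of each good sold in $x$ and $x'$.

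Removing one buyer of each good from $x$ makes it feasible in the reduced market. Optimality of $x'$ and envy-freeness of $x$ give

$$v(x')-r\cdot y'\ge v(x)-r\cdot y-m,\qquad v(x)-p\cdot y\ge v(x')-p\cdot y' ,$$

where $v(\cdot)$ is total value. Adding these gives $(p-r)\cdot y'\ge(p-r)\cdot y-m$, and so $\beta\,p\cdot y'\ge\beta\,\mathrm{EF}-fJ-m$. The score is therefore

$$r\cdot y'\ge(1-\beta)\,p\cdot y'\ge\mathrm{EF}-2\beta J-m/\beta .$$

Now apply Theorem 11 with $N\le f^{-m}$ and $c_0=m$. $\square$

With unlimited supply, valuations over bundles may be arbitrary. A *subadditive menu* assigns a price $g(S)\in[0,\infty]$ to each bundle, with $g(\emptyset)=0$ and $g(S\cup S')\le g(S)+g(S')$.

**Theorem 14.** *Let supply be unlimited and values lie in $[0,1]$. For any $N$ subadditive menus and any $\beta\in(0,1/2]$, there is a false-name-proof auction with the following guarantee. If one of the menus earns $\mathrm{Rev}$ from $\ell$ buyers on a profile, the auction's expected revenue on that profile is at least $\mathrm{Rev}-2\beta\ell-2\beta^{-2}\ln N$.*

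*Proof.* Let $f=\beta^2$ and $\epsilon=f/2$. Candidate $g$ offers each nonempty bundle $S$ at price $(1-\beta)g(S)+f$. Each report takes a best option, with a fixed tie-breaking rule. The score is the revenue. Subadditivity gives Condition 1. Conditions 2 and 3 hold because each winner adds at most $1$ to the score and each loser adds nothing.

Consider a bidder who buys $S$ from the original menu $g$. If she now buys a nonempty $S'$, adding her two optimality conditions gives $g(S')\ge g(S)$. If she now buys nothing, then $\beta g(S)\le f$. In both cases she pays at least $g(S)-\beta$. The score is thus at least $\mathrm{Rev}-\beta\ell$. Since $\mathrm{Rev}\le\ell$, Theorem 11 gives the claim. $\square$

## 5 Lower Bounds

The rates in Theorems 3 and 12 are optimal up to logarithms even without fake bids. The proof is the standard equal-revenue argument, as in [8]. In this section, truthfulness and individual rationality need only hold in expectation.

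**Theorem 15.** *Consider truthful, individually rational auctions for unit-demand bidders.*

*(a) If $J\ge2k$ and an auction earns $(1-\alpha)\mathcal F_k$ on every profile, then $k\ge(1-\alpha)^2/(16\alpha^2)$.*

*(b) If $J\ge2n$, every auction earns at most $\mathcal F^{\mathrm{pop}}-\sqrt{nJ}/8$ on some profile with values in $[0,1]$.*

*Proof.* Take $2k$ bidders with independent values uniform on $\{1/2,1\}$. Any such auction earns at most $1/2$ per bidder in expectation, and so at most $k$ in total. If $X$ bidders have value $1$, then $\mathcal F_k\ge\max\{k,X\}$. Moreover

$$\mathbb E[(X-k)^+]=\frac k2\binom{2k}{k}4^{-k}\ge\frac{\sqrt k}4 .$$

Thus $(1-\alpha)(k+\sqrt k/4)\le k$, which gives (a). For (b), use an independent copy of this instance in each population, with $k=\lfloor J/2n\rfloor\ge J/4n$. $\square$

Finally, our assumption that winning bids are paid cannot be dropped. An auction is *false-name-proof with withdrawal* [9] if Definition 1 holds even when the bidder may abandon some reports after the auction. She gives up the items and avoids the payments of those reports, and the other outcomes stand.

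**Theorem 16.** *Let supply be unlimited and bidders be unit-demand. For every $k$ and $c\in(0,1]$, no individually rational auction that is false-name-proof with withdrawal earns $c\,\mathcal F_k$ on every profile.*

*Proof.* Suppose such an auction exists. Let class $t$ consist of $n_t\ge k$ bidders with value $v_t=(c/4)^t$. Choose $n_t$ so that $\frac c2n_tv_t\ge\sum_{t'<t}n_{t'}v_{t'}$. Let $O_t$ consist of the first $t$ classes.

On $O_t$, the revenue is at least $cn_tv_t$, and the earlier classes pay at most half of this amount. So some bidder $i_t$ in class $t$ pays at least $cv_t/2$ in expectation. Write her expected utility as $\rho_tv_t$, where $\rho_t\ge0$. Her winning probability then satisfies $x_t\ge\rho_t+c/2$.

Facing $O_{t-1}-i_{t-1}$, bidder $i_{t-1}$ can submit all the missing reports of $O_t$ and abandon every one except $i_t$. This gives her expected utility at least $x_tv_{t-1}-v_t$. Hence $\rho_{t-1}\ge x_t-c/4\ge\rho_t+c/4$. It follows that $\rho_1\ge(t-1)c/4$ for every $t$, a contradiction. $\square$
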